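# Cycles and step-size limits for distributed Bregman forward-backward splitting under communication delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which constant communication delays the distributed Bregman forward-backward method tolerates in cocoercive games. Step sizes are constant, the Legendre functions are twice continuously differentiable and strongly convex, and some equilibrium is interior to their domains. Let $\tau_{ij}$ be the age of the decision of agent $j$ used by agent $i$. With at least three agents, step sizes that work for all $\beta$-cocoercive games exist if and only if $\tau_{ij}=a_i+b_j$ for all $i,j$. Hence no nonzero delay is tolerated when agents use their own current decisions. For quadratic games, the exact condition is the same identity for $i\ne j$ only. For $\mu$-strongly monotone games with delays at most $\bar\tau$, in which each decision enters at most $\Delta$ costs, step sizes of order $\beta\sqrt{\mu\beta}/(\bar\tau\sqrt\Delta)$ suffice. This order is optimal for the projected and exponentiated methods with a common step size when $\mu\beta\le1/36$ and $\Delta\ge4$.

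**Keywords:** Nash equilibrium seeking; Bregman splitting; communication delays; lower bounds

## 1. Introduction

Forward-backward methods are attractive for computing a Nash equilibrium (NE) over a network, because each round requires one exchange of decisions and one local update. Building on Bùi and Combettes [4], Ananduta and Grammatico [1] let every agent choose its own Legendre function and its own constant step size. They prove convergence when the pseudogradient is cocoercive. Their algorithm requires each agent to receive the current decisions of its neighbors [1, Remark 3].

In optimization, this requirement can be relaxed. Gradient projection tolerates arbitrary bounded delays if its step size is small in terms of the delay bound, the Lipschitz constant and the number of processors [3, Section 7.5], [13].

Without a potential, the known guarantees use further structure. ARock [11], on which the equilibrium seeking methods of [5,14] rely, selects the updating agent at random, independently of the outdated data. Deterministic cyclic updates are analyzed in [6] with vanishing steps or a strong monotonicity condition. Delayed gradient feedback is treated in [15] with vanishing steps. Recent papers consider a delay common to all agents, in bilinear [7] and quadratic [8] games.

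We ask whether the theorem of [1] survives delays after a reduction of the step sizes or a different choice of Legendre functions. For three or more agents, it does so exactly when the delay matrix is a sum of a sender term and a receiver term (Theorem 1). Quadratic games tolerate a strictly larger family of delays, which we also determine (Theorem 2). A delay of one round on one link can make the exponentiated method fail from almost every initial point (Corollary 1). Under strong monotonicity, we find the largest safe step size up to an absolute constant (Theorem 3). To our knowledge, the two characterizations and the matching step-size bounds are new.

The counterexamples adapt two classical ideas. On slow motions, a delay acts as a change of the mass matrix, and a periodically varying mass can feed an oscillator by parametric resonance. Our positive result for additive delays resembles the rule from congestion control that gains should be inversely proportional to round-trip times [9].

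### 1.1. Notation and definitions

Norms are Euclidean or spectral. We write $e_j$ for the coordinate vectors, $\circ$ for the entrywise product, $L^\dagger$ for the pseudoinverse and $\mathrm i$ for the imaginary unit. A map $F$ is $\beta$-cocoercive if
$$\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2\quad\text{for all }x,y.$$
It is $\mu$-strongly monotone if the left side is at least $\mu\|x-y\|^2$. Legendre functions are understood as in [2], and
$$\operatorname{dist}_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .$$

## 2. Cocoercive games with delayed information

### 2.1. Games

Agent $i\in\{1,\dots,N\}$ minimizes a cost $J_i(x)$ over $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$. The pseudogradient $F$ has blocks $F_i=\nabla_{x_i}J_i$. The following assumption holds throughout.

**Assumption 1.** Each $\mathcal X_i$ is compact and convex and has more than one point. Each $\varphi_i$ is Legendre and $C^2$ on the interior of its domain. The set $\mathcal X_i^\circ:=\mathcal X_i\cap\operatorname{int}\operatorname{dom}\varphi_i$ is nonempty, and $\varphi_i$ is $\xi_i$-strongly convex on it.

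**Definition 1.** For $\beta>0$, a *$\beta$-game* is a game in which each $J_i$ is convex and $C^1$ in $x_i$, the map $F$ is $\beta$-cocoercive, and some NE lies in $\mathcal X^\circ:=\prod_i\mathcal X_i^\circ$. It is *quadratic* if $F$ is affine.

These are the games covered by [1, Theorem 1].

### 2.2. The delayed iteration

Let $\tau=(\tau_{ij})$ be a matrix of nonnegative integers bounded by $\bar\tau$. At round $k$, agent $i$ has the *view*
$$\hat x^{i,k}:=\big(x_1^{k-\tau_{i1}},\dots,x_N^{k-\tau_{iN}}\big)$$
and, with step size $\gamma_i>0$, computes
$$x_i^{k+1}=\operatorname*{argmin}_{y\in\mathcal X_i}\Big\{\gamma_i\langle F_i(\hat x^{i,k}),y\rangle+\operatorname{dist}_{\varphi_i}(y,x_i^k)\Big\}.\tag{1}$$
For $\tau=0$ this is the method of [1].

We say that (1) *converges* if its iterates converge to an NE from every initial history $x^{-\bar\tau},\dots,x^0\in\mathcal X^\circ$. A *cycle* is a nonconstant periodic solution of (1) in $\mathcal X^\circ$.

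**Remark 1.** A *two-action agent* has the unit simplex of $\mathbb R^2$ as its feasible set. For such agents, $\varphi_i=\frac12\|\cdot\|^2$ gives the *projected method*, with $\xi_i=\xi:=1$. The negative entropy gives the *exponentiated method* [1, Algorithm 1], with $\xi_i=\xi:=2$.

### 2.3. Delay patterns

**Definition 2.** The matrix $\tau$ is *additive* if there are integers $a_i,b_j$ with $\tau_{ij}=a_i+b_j$ for all $i,j$. It is *additive off the diagonal* if this holds for all $i\ne j$.

Allowing real $a_i,b_j$ changes nothing, since they can be replaced by $\lfloor a_i\rfloor,\lceil b_j\rceil$.

For example, suppose the agents communicate through a hub, with upload times $b_j$ and download times $a_i$. If the hub evaluates the gradients, then $\tau$ is additive. If it forwards the decisions, and each agent inserts its own current decision, then $\tau$ is additive off the diagonal and $\tau_{ii}=0$. A single delayed link among $N\ge3$ agents satisfies neither condition.

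## 3. Tolerable constant delays

### 3.1. General cocoercive games

**Theorem 1.** *Let $\beta>0$.*

*(i) If $\tau$ is additive and $\gamma_i<2\beta\xi_i/(1+2\tau_{ii})$ for all $i$, then (1) converges in every $\beta$-game.*

*(ii) If $N\ge3$ and $\tau$ is not additive, then for every choice of positive step sizes there is a strongly monotone $\beta$-game, with $C^\infty$ costs, in which (1) has a cycle.*

**Proof.** See Appendices A and B. □

An additive matrix satisfies $\tau_{ij}+\tau_{ji}=\tau_{ii}+\tau_{jj}$. Thus, if every agent uses its own current decision, part (ii) applies to every $\tau\ne0$. This includes the same delay on all links, and it holds for all Legendre functions satisfying Assumption 1.

For $\tau=0$, part (i) is the step-size condition of [1]. Its constant cannot be increased.

**Proposition 1.** *Let two agents with two actions use the projected or the exponentiated method, with $\tau_{ij}=\bar\tau\ge0$ for all $i,j$. For every common step size $\gamma>2\beta\xi/(1+2\bar\tau)$, some $\beta$-game has a cycle.*

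**Proof.** See Appendix D. □

### 3.2. Quadratic games

In a quadratic game, the Hessian of each cost in the agent's own decision is constant. This removes the condition on the diagonal.

**Theorem 2.** *Let $\beta>0$.*

*(i) Suppose $\tau_{ij}=a_i+b_j$ for $i\ne j$, with integers $a_i,b_j$, and let $\delta_i:=a_i+b_i-\tau_{ii}$. If*
$$\gamma_i<\frac{2\beta\xi_i}{1+2\tau_{ii}+8|\delta_i|}\quad\text{for all }i,\tag{2}$$
*then (1) converges in every quadratic $\beta$-game.*

*(ii) If $\tau$ is not additive off the diagonal, then for every choice of positive step sizes there is a strongly monotone quadratic $\beta$-game in which (1) has a cycle.*

**Proof.** See Appendices A and C. □

A cycle requires a suitable initial history, and we do not claim that the cycles attract. The next result shows failure from generic initial points.

**Corollary 1.** *Let three agents with two actions use the exponentiated method. Let $\tau_{12}=1$, let all other delays vanish, and set $x^{-1}=x^0$. For every $\beta>0$ and all positive step sizes, there is a strongly monotone quadratic $\beta$-game in which, for almost every $x^0$, the iterates do not converge to the unique NE.*

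**Proof.** See Appendix C. □

## 4. Step sizes under arbitrary bounded delays

The games above depend on the step sizes, and their monotonicity modulus is small when the steps are small. We now quantify this relation. For $\mu,\beta>0$ and integers $\bar\tau,\Delta\ge1$, put
$$\gamma^\star:=\frac{\beta\sqrt{\mu\beta}}{\bar\tau\sqrt\Delta}.$$

**Theorem 3.** *Consider $\mu$-strongly monotone $\beta$-games in which each decision $x_j$ enters at most $\Delta$ costs, including $J_j$.*

*(i) If $\gamma_i<\xi_i\gamma^\star/3$ for all $i$, then (1) converges in all these games, for arbitrary time-varying delays bounded by $\bar\tau$.*

*(ii) Let $\mu\beta\le1/36$ and $\Delta\ge4$. There are $N\le\Delta$ and a constant symmetric delay matrix, with zero diagonal and entries in $\{0,\bar\tau\}$, with the following property. If $N$ two-action agents use the projected or the exponentiated method with any common step size $\gamma\ge140\,\xi\gamma^\star$, then one of these games has a cycle.*

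**Proof.** See Appendices A and D. □

Without delays, the safe step size is independent of $\mu$ and $\Delta$. In the range of part (ii), a delay of one round reduces it by a factor of order $\sqrt{\Delta/(\mu\beta)}$.

## 5. Conclusion

With three or more agents, the constant-step guarantee of [1] extends to additive delays and to no other constant delays. The freedom to choose Legendre functions within Assumption 1 does not change this. Arbitrary bounded delays can be handled under strong monotonicity, at the cost given by Theorem 3. We leave open the characterization for two agents with nonquadratic costs.

## Appendix A. Proofs of Theorems 1(i), 2(i) and 3(i)

**Well-defined iterates.** The minimum in (1) exists by compactness. Since $\mathcal X_i^\circ\neq\varnothing$, the subdifferential sum rule applies, and essential smoothness places every minimizer in $\mathcal X_i^\circ$. The minimizer is therefore unique and is characterized by
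$$\langle\nabla\varphi_i(x_i^{k+1})-\nabla\varphi_i(x_i^k)+\gamma_iF_i(\hat x^{i,k}),\,y-x_i^{k+1}\rangle\ge0\quad\forall y\in\mathcal X_i.\tag{A.1}$$

**Basic estimates.** Fix an NE $x^\star\in\mathcal X^\circ$. Put $F^\star=F(x^\star)$, $\eta_i=\gamma_i/\xi_i$, and
$$d_i^k=x_i^{k+1}-x_i^k,\qquad g_i^k=F_i(\hat x^{i,k})-F_i^\star,$$
$$E_i^k=\gamma_i^{-1}\operatorname{dist}_{\varphi_i}(x_i^\star,x_i^k),\qquad P_i^k=\langle F_i^\star,x_i^k-x_i^\star\rangle\ge0 .$$
Take $y=x_i^\star$ in (A.1). The three-point identity, strong convexity and Young's inequality give
$$E_i^{k+1}-E_i^k+P_i^{k+1}\le-\langle g_i^k,x_i^k-x_i^\star\rangle+\tfrac{\eta_i}2\|g_i^k\|^2.\tag{A.2}$$
Taking $y=x_i^k$ instead gives
$$\|d_i^k\|^2\le\eta_i^2\|g_i^k\|^2-2\eta_i\langle F_i^\star,d_i^k\rangle .$$

Below, sums over $k$ run from a fixed index to a horizon $\bar k$, and $O(1)$ is uniform in $\bar k$. Shifting the index of a bounded sequence changes its sum by $O(1)$. Let $S_i=\sum_k\|g_i^k\|^2$. The last term of the preceding inequality telescopes, so
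$$\sum_k\|d_i^k\|^2\le\eta_i^2S_i+O(1).\tag{A.3}$$

**Aligning the views.** We prove Theorems 1(i) and 2(i) together. In the additive case, set $\delta_i=0$ and $A_{ii}=0$. In the quadratic case, let $A_{ii}$ be the Hessian of $J_i$ in $x_i$. It is symmetric, with norm at most $1/\beta$.

For large $k$, define
$$y_j^k=x_j^{k-b_j},\qquad u^k=F(y^k)-F^\star,\qquad m_i=a_i+b_i .$$
Then
$$x_i^{k+a_i}=y_i^{k+m_i},\qquad g_i^{k+a_i}=u_i^k+A_{ii}(y_i^{k+\delta_i}-y_i^k).\tag{A.4}$$
The function $q_i(y)=\frac12\langle A_{ii}(y-x_i^\star),y-x_i^\star\rangle$ satisfies
$$-\langle A_{ii}(y'-y),y-x_i^\star\rangle\le q_i(y)-q_i(y')+\tfrac1{2\beta}\|y'-y\|^2 .$$
Add the inequalities (A.2) at the times $k+a_i$, and use cocoercivity at $y^k$. This yields
$$\begin{aligned}
&\sum_i\Big[E_i^{k+a_i+1}-E_i^{k+a_i}+P_i^{k+a_i+1}+q_i(y_i^{k+\delta_i})-q_i(y_i^k)\Big]+\beta\|u^k\|^2\\
&\quad\le\sum_i\Big[\tfrac{\eta_i}2\|g_i^{k+a_i}\|^2+\|g_i^{k+a_i}\|\,\|y_i^{k+m_i}-y_i^k\|+\tfrac1{2\beta}\|y_i^{k+\delta_i}-y_i^k\|^2\Big].
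\end{aligned}\tag{A.5}$$

**Summability.** For a fixed integer $r$, the difference $y_i^{k+r}-y_i^k$ consists of $|r|$ increments. By (A.3), Young's inequality and Cauchy–Schwarz,
$$\sum_k\|g_i^{k+a_i}\|\,\|y_i^{k+r}-y_i^k\|\le|r|\eta_iS_i+O(1),\qquad
\sum_k\|y_i^{k+r}-y_i^k\|^2\le r^2\eta_i^2S_i+O(1).$$
The first bound and (A.4) also give $\beta\sum_k\|u_i^k\|^2\ge(\beta-2|\delta_i|\eta_i)S_i-O(1)$. Summing (A.5), we obtain
$$\sum_i\Big[E_i^{\bar k+a_i+1}+\sum_kP_i^k+c_iS_i\Big]\le O(1),$$
where
$$c_i=\beta-\eta_i\big(\tfrac12+|m_i|+2|\delta_i|\big)-\frac{\delta_i^2\eta_i^2}{2\beta}.$$
We have $|m_i|\le\tau_{ii}+|\delta_i|$. Condition (2) therefore implies $|\delta_i|\eta_i<\beta/4$ and $c_i>0$. Hence $g$ and $d$ are square summable, $P_i^k\to0$, and $E_i^k$ is bounded.

**Cluster points are equilibria.** Since $d^k\to0$ and $g^k\to0$, we have $F(x^k)\to F^\star$. Every cluster point $\bar x$ thus satisfies $F(\bar x)=F^\star$ and $\langle F^\star,\bar x-x^\star\rangle=0$, so it is an NE.

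For a Legendre function, boundedness of $\operatorname{dist}_\varphi(x^\star,x^k)$ with $x^\star$ interior forces all cluster points to be interior [2, Theorem 3.8(ii)]. The iterates consequently stay in a compact subset of $\mathcal X^\circ$.

**Uniqueness of the cluster point.** Take a cluster point as $x^\star$, which leaves $g$ unchanged. Put
$$V^k=\sum_i\big(E_i^k+\delta_iq_i(x_i^k)\big)\ge\sum_i\frac3{8\eta_i}\|x_i^k-x_i^\star\|^2 .$$
Fixed index shifts now change $E_i$ and $q_i$ by $o(1)$, and the right side of (A.5) is summable. Summing (A.5) from $k_0$ to $k_1$ gives $V^{k_1}\le V^{k_0}+o(1)$ as $k_0\to\infty$, uniformly in $k_1\ge k_0$. Since $V^k\to0$ along a subsequence, $x^k\to x^\star$. □

**Proof of Theorem 3(i).** Estimates (A.2) and (A.3) also hold for time-varying delays. Now put
$$u^k=F(x^k)-F^\star,\quad v^k=g^k-u^k,\quad S=\sum_iS_i,\quad\eta=\max_i\eta_i,\quad\rho=\eta\bar\tau\sqrt\Delta/\beta .$$
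Since $\mu\beta\le1$, we have $\rho<\sqrt{\mu\beta}/3\le1/3$ and $\eta<\beta/3$.

The map $F$ is $1/\beta$-Lipschitz. Hence
$$\|v_i^k\|^2\le\frac{\bar\tau}{\beta^2}\sum_j\sum_{l=1}^{\bar\tau}\|d_j^{k-l}\|^2,$$
where $j$ ranges over the decisions entering $J_i$. By (A.3), $\sum_k\|v^k\|^2\le\rho^2S+O(1)$. Young's inequality gives $\|u^k\|^2\ge(1-\rho)\|g^k\|^2-(\rho^{-1}-1)\|v^k\|^2$, so
$$\sum_k\|u^k\|^2\ge(1-\rho)^2S-O(1).$$

Averaging the cocoercivity and strong monotonicity inequalities shows that
$$-\langle g^k,x^k-x^\star\rangle\le-\tfrac\beta2\|u^k\|^2+\tfrac1{2\mu}\|v^k\|^2 .$$
Summing (A.2) now yields
$$\big[\beta(1-\rho)^2-\rho^2/\mu-\eta\big]S\le O(1).$$
The bracket exceeds $\beta(\frac49-\frac19-\frac13)=0$. Thus $u^k\to0$, and strong monotonicity gives $x^k\to x^\star$. □

## Appendix B. Proof of Theorem 1(ii)

**Normalization.** Choose $p_i\in\mathcal X_i^\circ$ in the relative interior of $\mathcal X_i$. Parametrize the affine hull of $\mathcal X_i$ by $x_i=p_i+L_iz_i$. By strong convexity, we can choose the injective matrix $L_i$ so that
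$$\psi_i(z_i):=\varphi_i(p_i+L_iz_i)/\gamma_i$$
satisfies $\nabla^2\psi_i(0)=I$. Put $\tilde\beta=\beta\max_i\|L_i^\dagger\|^2$.

Call a smooth map $f$ *admissible* if
$$f(0)=0,\qquad\sup_z\|I-2\tilde\beta\,Df(z)\|<1 .$$
Then $I-2\tilde\beta f$ is a strict contraction, so $f$ is $\tilde\beta$-cocoercive and strongly monotone. Admissibility survives perturbations that vanish at the origin and have uniformly small Jacobian.

Suppose costs $\tilde J_i(z)$ have an admissible pseudogradient $\tilde F$. Substitute $z_j=L_j^\dagger(x_j-p_j)$, and add to the $i$th cost $1/(4\beta)$ times the squared distance from $x_i$ to the affine hull of $\mathcal X_i$. The result is a strongly monotone $\beta$-game with NE $p$; convexity in $x_i$ follows from monotonicity. In the relative interior, (1) reads
$$\nabla\psi_i(z_i^{k+1})-\nabla\psi_i(z_i^k)=-\tilde F_i(\hat z^{i,k}).\tag{B.1}$$

The following lemma reduces the problem to scalar agents and Euclidean steps.

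**Lemma 1.** *Let $f:\mathbb R^N\to\mathbb R^N$ be admissible. Suppose a sequence in $\mathbb R^N$ of period $K\ge2$ satisfies*
$$z_i^{k+1}-z_i^k=-f_i(\hat z^{i,k}),\tag{B.2}$$
*and that, for each $i$, the $K$ views $\hat z^{i,k}$ are distinct and nonzero. Then some strongly monotone $\beta$-game with smooth costs has a cycle.*

**Proof.** Identify $\mathbb R^N$ with the first coordinates of the agents. Let $\tilde F^\varepsilon$ act as $\varepsilon f(\cdot/\varepsilon)$ on these coordinates and as $I/(2\tilde\beta)$ on the others. It is admissible, with a margin independent of $\varepsilon$. Integrating in each agent's own coordinates shows that it is a pseudogradient.

Since $\nabla^2\psi_i(0)=I$, the sequence $\varepsilon z^k$ has residuals
$$r_i^k:=\nabla\psi_i(\varepsilon z_i^k)-\nabla\psi_i(\varepsilon z_i^{k+1})-\tilde F_i^\varepsilon(\varepsilon\hat z^{i,k})=o(\varepsilon).$$
Choose smooth compactly supported functions $\chi_{i,k}$ that equal one near $\hat z^{i,k}$ and vanish near the origin and near the other views of agent $i$. Add
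$$\sum_{k=1}^K\langle r_i^k,z_i\rangle\,\chi_{i,k}(z/\varepsilon)$$
to the $i$th cost. This makes (B.1) exact, and its second derivatives are uniformly $o(1)$. For small $\varepsilon$, admissibility is preserved and the orbit is feasible. □

It remains to construct $f$ and the periodic sequence.

**Choice of a plane.** Since $\tau$ is not additive, the bilinear form $\langle y,\tau y'\rangle$ is nonzero on $\mathbf 1^\perp\times\mathbf 1^\perp$. For a unit vector $c\in\mathbb R^N$ with nonzero entries, put $C=\operatorname{diag}(c)$ and $M=C\tau C$.

For some $c$, the compression of $M$ to $c^\perp$ is not a multiple of the identity. Otherwise, as $C$ maps $c^\perp$ onto $\mathbf 1^\perp$, every $c$ would satisfy
$$\langle y,\tau y\rangle=\kappa_c\sum_iy_i^2/c_i^2\quad\text{on }\mathbf 1^\perp,\qquad\kappa_c\ne0 .$$
Taking $y=e_1-e_2$ and $y=e_1-e_3$ would make $(c_1^{-2}+c_2^{-2})/(c_1^{-2}+c_3^{-2})$ independent of $c$, which is false.

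Fix such a $c$, and choose orthonormal $u,v\in c^\perp$ with $\langle u,Mv\rangle\ne0$. Let $\mathcal K$ be their span and $\Pi$ the orthogonal projector onto it. Let $R$ be the quarter turn of $\mathcal K$ with $Ru=v$, and write $e=u\cos\phi+v\sin\phi$.

**A closed curve.** Fix a small $\alpha_0\le1/(16\tilde\beta)$. For a smooth $2\pi$-periodic function $\alpha(\phi)\in[\alpha_0,2\alpha_0]$ and for $m\in[-1,1]$, put
$$Q(\phi)=\Pi(I-\alpha(\phi)M)|_{\mathcal K},\qquad
\rho_m(\phi)=-\frac{\langle e+mRe,QRe\rangle}{\langle e+mRe,Qe\rangle}=-m+O(\alpha_0).$$
In particular,
$$\rho_0=\frac{\alpha\langle e,MRe\rangle}{1-\alpha\langle e,Me\rangle}.$$
Near $\phi=0$, this expression is strictly monotone in $\alpha$. We can therefore choose $\alpha(\cdot)$ with $\int_0^{2\pi}\rho_0\,d\phi\ne0$. The integrals of $\rho_1$ and $\rho_{-1}$ have opposite signs. Hence $\int_0^{2\pi}\rho_m\,d\phi=0$ for some $m\ne0$.

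Let $W=|m|I-\operatorname{sgn}(m)R$, and consider the planar equation
$$Q(\phi)\dot Y=-WY,\tag{B.3}$$
where $\phi$ is the polar angle of $Y\neq0$. Its angular velocity is $\operatorname{sgn}(m)+O(\alpha_0)\ne0$. Since $e+mRe$ is orthogonal to $We$, solutions satisfy $d\ln\|Y\|/d\phi=\rho_m(\phi)$. They therefore close after one revolution. Fix one solution $Y$, with minimal period $T$.

**The operator.** Fix a smooth cutoff of $\|\Pi z\|$, with values in $[0,1]$, that vanishes near zero and equals one for $\|\Pi z\|\ge\frac12\min\|Y\|$. Multiplication by this cutoff turns a smooth function of the polar angle of $\Pi z$ into a smooth function on $\mathbb R^N$ with bounded gradient.

Extend $\alpha-\alpha_0$ in this way. Likewise, extend $(I-\Pi)\alpha(Y)M\dot Y$ to a map $\sigma(\Pi z)\in\mathcal K^\perp$. For large $\Lambda$, the map
$$f^0(z)=W\Pi z+\sigma(\Pi z)+\Lambda(I-\Pi)z$$
is strongly monotone, with some modulus $\mu_0>0$, and has bounded Jacobian. By (B.3),
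$$f^0(Y)=-\dot Y+\alpha(Y)M\dot Y.\tag{B.4}$$

Choose a smooth bounded $\chi$ with $0\le\chi'\le1$ and $\chi(s)=s$ for $|s|\le1+\max\|\tau C\dot Y\|$. For small $h>0$, define
$$f^h(z)=hf^0(z)+c\Big[\alpha_0\langle c,z\rangle+(\alpha(z)-\alpha_0)\,h\chi\big(\langle c,z\rangle/h\big)\Big].$$
Its Jacobian is $hDf^0+\tilde\alpha\,cc^\top+h\chi\,c\nabla\alpha^\top$, with $\tilde\alpha\in[\alpha_0,2\alpha_0]$. Uniformly in $z$ and in unit vectors $y$, Young's inequality gives
$$\langle Df^hy,y\rangle\ge h\mu_0+\tfrac{\alpha_0}2\langle c,y\rangle^2-O(h^2),\qquad
\|Df^hy\|^2\le8\alpha_0^2\langle c,y\rangle^2+O(h^2).$$
Since $16\alpha_0\tilde\beta\le1$, for small $h$ we obtain
$$\sup_z\|I-2\tilde\beta Df^h(z)\|\le1-\tilde\beta\mu_0h.\tag{B.5}$$

**An exact periodic orbit.** Let $\hat Y^i(t)=(Y_j(t-h\tau_{ij}))_j$. Since $\langle c,Y\rangle=0$,
$$\langle c,\hat Y^i\rangle=-h(\tau C\dot Y)_i+O(h^2).$$
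Thus $\chi$ acts as the identity at these points, and the residual
$$r_i(t,h)=Y_i(t)-Y_i(t+h)-f_i^h(\hat Y^i(t))$$
is smooth in $(t,h)$ up to $h=0$. It vanishes at $h=0$, and so does its $h$-derivative, by (B.4). Hence $r_i$ and $\partial_tr_i$ are $O(h^2)$.

For small $h$, the polar angle of $\Pi\hat Y^i(t)$ parametrizes the circle, with derivative bounded away from zero. Write $r_i$ as a function of this angle and extend it with the cutoff. The extension vanishes at the origin and has gradient $O(h^2)$. Adding it to $f_i^h$ gives a map $f$ that is admissible for small $h$, by (B.5).

Take $h=T/K$ with $K$ large. Then $z^k=Y(kh)$ satisfies (B.2) exactly, and the views of each agent are nonzero and have distinct polar angles. Lemma 1 completes the proof. □

## Appendix C. Proofs of Theorem 2(ii) and Corollary 1

We keep the normalization of Appendix B. The hypothesis of Theorem 2(ii) implies $N\ge3$.

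**Two identities.** Consider the following identities, for distinct indices:
$$\tau_{ij}+\tau_{jl}+\tau_{li}=\tau_{ji}+\tau_{lj}+\tau_{il},\tag{C.1}$$
$$\tau_{ij}+\tau_{i'j'}=\tau_{ij'}+\tau_{i'j}.\tag{C.2}$$
Suppose they all hold. By (C.1), $\tau_{ij}-\tau_{ji}=s_i-s_j$ with $s_i=\tau_{i1}-\tau_{1i}$. Put $\sigma=\tau+\tau^\top$. By (C.2), the number $t_i=(\sigma_{ij}+\sigma_{il}-\sigma_{jl})/2$ is independent of the distinct indices $j,l\ne i$, and $\sigma_{ij}=t_i+t_j$ for $i\neq j$. Then $\tau$ is additive off the diagonal. So some identity must fail.

If (C.1) fails, take
$$u=e_i-e_l,\qquad v=e_j-e_l,\qquad y=y'=e_i+e_j+e_l .$$
Otherwise (C.2) fails, and we take
$$u=e_i+e_{i'},\qquad v=e_j+e_{j'},\qquad y=e_i-e_{i'},\qquad y'=e_j-e_{j'} .$$
Let $\mathcal K=\operatorname{span}(u,v)$, with orthogonal projector $\Pi$. In both cases $y,y'\in\mathcal K^\perp$. At $B=yy'^\top$, the linear functional
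$$\ell(B)=\langle u,(B\circ\tau)v\rangle-\langle v,(B\circ\tau)u\rangle$$
equals the defect of the failing identity. We can thus choose $B=I-\Pi+t\,yy'^\top$ with $\|t\,yy'^\top\|\le\frac12$ and $\ell(B)\ne0$.

**A linear cycle.** For small $\alpha>0$, put $Q=I-\alpha B\circ\tau$. Replace $u,v$ by a basis of $\mathcal K$ that is orthonormal for the symmetric part of $Q$. A change of basis multiplies $\ell(B)$ by its determinant, so we can order the basis to have $\ell(B)>0$.

Let $w=u-\mathrm iv$, $\theta=2\pi/K$ and $\zeta=e^{\mathrm i\theta}$. We seek a real matrix $A=\alpha B+\theta W$, with $W=W\Pi$, such that
$$(\zeta-1)w+(A\circ\zeta^{-\tau})w=0,\qquad\zeta^{-\tau}:=(\zeta^{-\tau_{ij}})_{ij}.\tag{C.3}$$
Then $z^k=\operatorname{Re}(\zeta^kw)$ solves (B.2) with $f=A$.

On matrices with $W=W\Pi$, the real-linear map
$$W\mapsto(W\circ\zeta^{-\tau})w\in\mathbb C^N\tag{C.4}$$
is bijective at $\theta=0$, hence for small $\theta$. So (C.3) has a unique solution $W_\theta$. Divide (C.3) by $\theta$ and use $Bw=0$. This shows that $W_\theta\to W_0$ as $\theta\to0$, where $W_0w=-\mathrm iQw$. Equivalently, $W_0u=-Qv$ and $W_0v=Qu$. Our choice of basis gives
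$$\langle W_0(su+s'v),su+s'v\rangle=\tfrac12\alpha\ell(B)(s^2+s'^2).$$

Consequently, there is $c_0>0$ such that, for small $\theta$,
$$\langle Az,z\rangle\ge\tfrac\alpha4\|(I-\Pi)z\|^2+c_0\theta\|\Pi z\|^2,$$
$$\|Az\|^2\le\tfrac92\alpha^2\|(I-\Pi)z\|^2+O(\theta^2)\|\Pi z\|^2 .$$
Thus $A$ is admissible if $18\alpha\tilde\beta<1$ and $\theta$ is small enough in terms of $\alpha$.

**No other resonances.** We claim that $(\omega-1)I+A\circ\omega^{-\tau}$ is invertible for every $K$th root of unity $\omega\ne\zeta^{\pm1}$. For $\omega=1$, this matrix is $A$.

Otherwise, $s=\omega-1$ satisfies $|s|\ge2\sin\theta\ge\frac32\theta$. For small $\theta$, we have $\|A\|=O(\alpha)$ and $W_\theta=R\Pi+O(\alpha)$, where $R$ is a quarter turn of $\mathcal K$. The matrix therefore equals
$$sI+\alpha B+\theta R\Pi+O(\alpha|s|),$$
with a constant depending only on $N$ and $\tau$.

The leading part preserves $\mathcal K$ and $\mathcal K^\perp$. On $\mathcal K$, its least singular value is at least $|s|-\theta\ge|s|/3$. On $\mathcal K^\perp$, it is at least $|s+\alpha|-\alpha/2\ge|s|/4$, because
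$$|s+\alpha|=|\omega-(1-\alpha)|\ge\max\{\alpha,|s|/2\}.$$
The claim follows by fixing $\alpha$ small and then $K$ large.

**Passing to the Legendre functions.** Extend $A$ by $\alpha I$ on the remaining coordinates of the agents. Its diagonal blocks are then symmetric, so it is the admissible pseudogradient of a quadratic game. For $K$-periodic sequences, consider
$$\varepsilon^{-1}\big(\nabla\psi_i(\varepsilon z_i^{k+1})-\nabla\psi_i(\varepsilon z_i^k)\big)+\sum_jA_{ij}z_j^{k-\tau_{ij}}=0,$$
with unknowns $(z,W)$. The left side and its derivative in $(z,W)$ extend continuously to $\varepsilon=0$, where the linear cycle is a solution.

At that solution the derivative is surjective. Indeed, by the preceding claim, variations of $z$ generate every Fourier mode other than $\zeta^{\pm1}$ in the first coordinates. They generate all modes in the remaining coordinates, since $\omega-1+\alpha\ne0$. Variations of $W$ generate the missing modes, by (C.4).

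The implicit function theorem gives a nearby solution for small $\varepsilon>0$. Its matrix is still admissible, and $\varepsilon z^k$ is a feasible nonconstant periodic solution of (B.1). □

**Proof of Corollary 1.** Take $p_i=(\frac12,\frac12)$, so that $\psi_i''\ge1$. Identity (C.1) fails, and we may use $B=\mathbf 1\mathbf 1^\top/3$. For small $\alpha$ and $\theta$, all entries of $A$ lie in $(0,1)$.

Solve (C.3) again, with $\zeta$ replaced by $(1+\delta)\zeta$ for a small $\delta>0$. By continuity, the new matrix $A$ is admissible and has entries in $(0,1)$.

The iteration is a smooth self-map $\Phi$ of an open box in $\mathbb R^4$, with state $(z_1^k,z_2^k,z_3^k,z_2^{k-1})$. Its derivative at the origin has the two eigenvalues $(1+\delta)\zeta^{\pm1}$. At every point, its Jacobian determinant is a nonzero multiple of
$$A_{12}\big[A_{21}(\psi_3''(z_3)-A_{33})+A_{23}A_{31}\big]>0 .$$
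Hence $\Phi$ is a local diffeomorphism everywhere.

We finish with the standard avoidance argument, as in [10]. By the center-stable manifold theorem [12, Theorem III.7], all points whose forward orbits remain sufficiently near the origin lie in a $C^1$ disc. Its dimension is the number of eigenvalues of modulus at most one, so it is at most two.

Every state whose orbit converges to the origin lies in a preimage of this disc under an iterate of $\Phi$. These preimages form countably many manifolds of dimension at most two. Their projections to the three-dimensional space of $x^0$ have measure zero. □

## Appendix D. Proofs of Proposition 1 and Theorem 3(ii)

Take $p_i=(\frac12,\frac12)$ in Appendix B. For both methods, $L_i$ is $\sqrt{\gamma/\xi}$ times a unit vector. Thus $\tilde\beta=\beta\xi/\gamma$, and the modulus $\mu$ becomes $\mu\gamma/\xi$.

**Proof of Proposition 1.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{\mathrm i\theta}$ with $\theta=2\pi/K$. The sequence $z^k=\zeta^k$ solves (B.2) for $f(z)=\lambda z$, where $\lambda=(1-\zeta)\zeta^{\bar\tau}$. This map is admissible exactly when $\operatorname{Re}(1/\lambda)>\tilde\beta$. As $K\to\infty$,
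$$\operatorname{Re}\frac1\lambda=\frac{\sin((\bar\tau+\frac12)\theta)}{2\sin(\theta/2)}\longrightarrow\bar\tau+\tfrac12>\tilde\beta .$$
Lemma 1 applies. □

**The network for Theorem 3(ii).** Put $\kappa=1/\tilde\beta$ and $s=\mu\beta$. We construct an admissible matrix with modulus greater than $\kappa s=\mu\gamma/\xi$.

Let $m$ be a power of two with $4m\le\Delta<8m$. Split $N=4m$ agents into groups $U,V$ of equal size. Let $H_m$ be a Hadamard matrix of order $m$, and put
$$H=H_m\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix}.$$
Each row and column of $H$ has $m$ entries of each sign, and $\|\Sigma\|=2\sqrt m$. Set $\tau_{ij}=\tau_{ji}=\bar\tau$ when $i\in U$, $j\in V$ and $H_{ij}=1$. All other delays are zero.

Let $\mathcal K$ be the plane of vectors constant on each group. Identify it with $\mathbb C$, with the real part on $U$ and the imaginary part on $V$. The skew matrix $\Sigma$ annihilates $\mathcal K$. Let $A$ act as multiplication by $\lambda=\nu-\mathrm i\omega$ on $\mathcal K$, and as $\frac\kappa2I+t\Sigma$ on $\mathcal K^\perp$.

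For $i\in U$ and $j\in V$, we have $A_{ij}=-A_{ji}=\omega/(2m)+tH_{ij}$. Hence (B.2) preserves $\mathcal K$, where it reads
$$z^{k+1}-z^k=-\lambda z^k-\mathrm iq(z^k-z^{k-\bar\tau}),\qquad q=tm+\omega/2.\tag{D.1}$$

**Choice of parameters.** Set $q=\kappa\sqrt m/8$ and $\rho=q\bar\tau$. The assumed lower bound on $\gamma$ gives
$$\rho\ge\frac{140}{8\sqrt8}\sqrt s>6\sqrt s .$$
Let $\theta_0=2\kappa s/\rho=16s/(\bar\tau\sqrt m)$, and choose an integer $K$ with $\theta=2\pi/K\in[\theta_0,2\theta_0]$. Then $\bar\tau\theta\le32s<\pi/2$. Define
$$\lambda=1-e^{\mathrm i\theta}-\mathrm iq(1-e^{-\mathrm i\bar\tau\theta}),\qquad t=(q-\omega/2)/m .$$
The sequence $z^k=e^{\mathrm ik\theta}$ solves (D.1). Moreover,
$$\nu\ge q\sin(\bar\tau\theta)\ge\tfrac2\pi\rho\theta>\kappa s,\qquad\omega\ge0,\qquad|\lambda|\le(1+\rho)\theta .$$

**Admissibility.** Since $\sqrt s(1+1/\rho)\le1/3$,
$$\frac{|\lambda|^2}{\nu}\le2\pi\kappa s(1+1/\rho)^2\le\frac{2\pi}9\kappa<\kappa .$$
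Thus $|1-2\lambda/\kappa|<1$, and in particular $\omega<\kappa/2$. On $\mathcal K^\perp$,
$$\|I-2A/\kappa\|=\frac{4|q-\omega/2|}{\kappa\sqrt m}<1 .$$
So $A$ is admissible, with modulus $\min\{\nu,\kappa/2\}>\kappa s$.

Each agent sees a current decision from both groups, so its $K$ views are distinct and nonzero. Apply Lemma 1. Its correction has arbitrarily small Jacobian, so the modulus remains greater than $\kappa s$. The resulting $\beta$-game is $\mu$-strongly monotone, has $N\le\Delta$ agents, and has a cycle. □
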